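# The Optimal Trade-off between Communication and Estimation over Single-task and Multi-task Adaptive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial diffusion lowers the communication load of an adaptive network by transmitting only some entries of each estimate. Existing analyses describe the resulting loss for particular algorithms. In this paper we determine the smallest loss that any algorithm can have. Each node observes an $L$-tap linear model with independent Gaussian regressors and broadcasts $B$ bits per iteration. For every connected graph, we give the minimax time to reach a prescribed mean-square deviation as an explicit maximum over vertex cuts. The formula is tight up to factors logarithmic in the network size and the accuracy, and an additive delay that is negligible for long filters. It also gives the optimal steady-state error for a drifting parameter, and the task similarity at which clusters should pool their data. The lower bound covers all interactive strategies. It rests on an information inequality that remains valid when one party knows the parameter. The upper bound is attained by a partial diffusion strategy whose entry selection is designed from the graph.

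## I. Introduction

An adaptive network is a set of nodes that estimate parameters from streaming data while exchanging messages with their neighbors. In diffusion strategies [1], each node adapts to its own data and then averages with its neighborhood. With unrestricted communication, $N$ nodes can reach a given accuracy with about $N$ times fewer samples per node than a node working alone.

In a *single-task* network all nodes estimate the same vector. In a *multi-task* network [2], the nodes form clusters whose vectors are different but similar. Cooperation between clusters then reduces variance and introduces bias.

Communication is usually the scarce resource. Arablouei et al. [3] introduced partial diffusion, in which a node transmits $M$ of its $L$ entries per iteration. Gogineni and Chakraborty [4] extended it to the multi-task affine projection algorithm (APA). They derived mean and mean-square recursions and observed a trade-off between $M$ and the mean-square deviation (MSD). Compressed exchanges are analyzed in [5], [6]. Each of these works studies a fixed algorithm, so it does not tell how much of the loss is unavoidable.

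Two kinds of general lower bounds are available. Cut-set bounds [7], [8] count the bits that enter a part of the network. Bounds for the fusion-center and blackboard models [9]–[13] show that a bit computed from noisy data carries little information about the parameter. They are sharp for Gaussian mean estimation, but they do not see the topology. On a network of dense clusters with few links between them, both kinds can be loose by a polynomial factor.

In this paper we find the trade-off on every graph. Let $\sigma^2$ be the noise level and $\varepsilon$ the target MSD. Put $m=\sigma^2L/\varepsilon$, which is the order of the number of samples required. For a set $A$ of nodes, let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$. We show that the optimal single-task learning time of a long filter is, up to logarithmic factors,

$$
\tau(G)=\max_{A\ne\emptyset}\ t(|A|,|\partial A|),\qquad
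t(a,c)=\min\left\{\frac{L}{Bc},\ \max\left\{\frac ma,\ \sqrt{\frac{mL}{Ba}}\right\}\right\},
\tag{1}
$$

where $L/0=\infty$. Thus every set of nodes must either import about $L$ bits or learn the vector by itself. In the second case it needs enough samples, and also enough bits to pool them.

On the complete graph, (1) is the regression counterpart of the known blackboard rate. To our knowledge, the characterization for general graphs is new. The main difficulty is that nodes outside $A$ may already know the vector and may interact with nodes inside. Lemma 2 handles this case. The matching strategy uses a local version of the connected dominating set packings of Censor-Hillel, Ghaffari and Kuhn [14].

## II. Multi-task Learning and Problem Formulation

Consider a connected undirected graph $G$ with node set $V$ and $N$ nodes. At iteration $n$, node $k$ observes $\{d_k(n),\mathbf u_k(n)\}$, where

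$$
d_k(n)=\mathbf u_k^T(n)\mathbf w_k^\star+v_k(n),\qquad \mathbf w_k^\star\in\mathbb R^L,\quad \|\mathbf w_k^\star\|\le1. \tag{2}
$$

The regressors and noises are zero-mean Gaussian, independent of each other, and independent across nodes and time. Their statistics are deterministic and unknown to the nodes. They satisfy

$$
\mathbf I\preceq \mathbf R_k(n)=E[\mathbf u_k(n)\mathbf u_k^T(n)]\preceq\kappa\mathbf I,\qquad E[v_k^2(n)]\le\sigma^2,
$$

for a fixed $\kappa\ge2$. Temporal independence is the usual independence model for adaptive filters. It excludes tapped delay lines.

The nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_Q$, and each cluster induces a connected graph $G_q$. The vectors $\mathbf w_k^\star$ are equal within a cluster, and any two of them are at distance at most $\delta$. The single-task case is $\delta=0$. Let $g_q$ be the number of *gateways* of $\mathcal C_q$, that is, its nodes with a neighbor in another cluster.

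A *strategy* works as follows. At each iteration, every node broadcasts $B\ge1$ bits to its neighbors. These bits are arbitrary functions of the node's data so far, the bits it received earlier, and a shared random seed. The node then outputs an estimate $\mathbf w_k(n)$ based on everything it has seen. The graph and all the bounds above are known. Memory and computation are unrestricted. Sending $M$ entries of $b$ bits corresponds to $B=Mb$.

The *optimal learning time* $T(\varepsilon)$ is the least $n$ for which some strategy has
$E\|\mathbf w_k(n)-\mathbf w_k^\star\|^2\le\varepsilon$
for all nodes and all admissible data models. Throughout, we take

$$
0<\varepsilon\le\tfrac1{32}\min\{1,\sigma^2\},\qquad m=\frac{\sigma^2L}{\varepsilon},\qquad \ell=\ln\frac N\varepsilon,\qquad \Delta=\frac{\sqrt\varepsilon}{40\kappa}. \tag{3}
$$

The target is therefore below the noise level, and $m\ge32L$. In particular $t(a,c)\le m$ and $\tau(G)\ge m/N$. The symbols $C_\kappa,c_\kappa$ denote positive constants that depend only on $\kappa$. Information is measured in nats.

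### A. Partial diffusion over backbones

Call $S\subseteq V$ an *$h$-backbone* if every node outside $S$ has a neighbor in $S$, and every connected component of the graph induced by $S$ has at least $h$ nodes. Put

$$
h=\lceil m/\tau(G)\rceil\le N,\qquad P=\left\lceil\frac{3\sigma^2L}{\Delta^2h}\right\rceil . \tag{4}
$$

Lemma 4 will provide $h$-backbones $S_0,\dots,S_{J-1}$ with small overlap. Entry $r$ is transmitted only by the nodes of $S_{r\bmod J}$. Let $K_r(k)$ be the component of that backbone containing $k$. If $k$ is outside the backbone, let $K_r(k)$ be the component of a fixed neighbor of $k$ in it. The integer clipping level $\Gamma$ is chosen in Section III-D.

> **Algorithm 1: Partial diffusion over backbones**
>
> Start with $\mathbf w_k=\mathbf 0$ for all $k$, and repeat the following stage.
>
> 1. *Adapt.* Node $k$ collects $P$ new samples in $\mathbf U_k\in\mathbb R^{P\times L}$ and $\mathbf d_k\in\mathbb R^P$, and computes
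> $$\boldsymbol\psi_k=\mathbf w_k+\frac1{\kappa P}\mathbf U_k^T(\mathbf d_k-\mathbf U_k\mathbf w_k).$$
> 2. *Quantize.* A fresh Haar-distributed orthogonal matrix $\mathbf O$ is drawn from the shared seed. Node $k$ clips the entries of $\sqrt L\,\mathbf O\boldsymbol\psi_k/\Delta$ to $[-\Gamma,\Gamma]$ and rounds them to integers $z_{k,r}$.
> 3. *Combine.* For every entry $r$, node $k$ obtains
> $$\phi_{k,r}=\frac{\Delta}{\sqrt L\,|K_r(k)|}\sum_{l\in K_r(k)}z_{l,r}.$$
> It sets $\mathbf w_k$ to the projection of $\mathbf O^T\boldsymbol\phi_k$ on the unit ball.

Step 3 lasts several iterations, and the data arriving during it are discarded. Step 1 is the strongly regularized limit of an APA update of order $P$. Random rotation before quantization is taken from [15].

## III. Performance Analysis

We first bound the performance of all strategies, and then analyze Algorithm 1. The results are collected in Section III-E.

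### A. Information carried by the messages

The first lemma is an endpoint case of Borell's reverse hypercontractivity [16], which has been used for converse theorems in [17]. We include a short proof.

**Lemma 1.** Let $Z$ and $W$ be independent standard Gaussian vectors. Let $Z'=\Lambda Z+\sqrt{1-\rho^2}\,W$, where $\Lambda\Lambda^T=\rho^2\mathbf I$ and $0\le\rho<1$. For every Borel set $\mathcal E$ with $\Pr(Z\in\mathcal E)>0$,

$$
E\ln\frac1{\Pr(Z\in \mathcal E\mid Z')}\le\frac1{1-\rho^2}\ln\frac1{\Pr(Z\in \mathcal E)}.
$$

*Proof.* Let $X$ have the law of $Z$ conditioned on $\mathcal E$. Its relative entropy with respect to $Z$ is $\chi=-\ln\Pr(Z\in\mathcal E)$. Talagrand's transport inequality [18] gives a coupling of $X$ with a standard Gaussian $X'$ such that $E\|X-X'\|^2\le2\chi$.

Put $X''=\Lambda X'+\sqrt{1-\rho^2}\,W$, with $W$ independent of $(X,X')$. By the chain rule and convexity,

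$$
\mathrm{KL}\big((X,X'')\,\|\,(Z,Z')\big)\le\chi+\frac{E\|\Lambda(X'-X)\|^2}{2(1-\rho^2)}\le\frac{\chi}{1-\rho^2}.
$$

Now $X''$ and $Z'$ have the same law, and $X\in\mathcal E$ almost surely. Applying the chain rule in the other order shows that the same divergence is at least $-E\ln\Pr(Z\in\mathcal E\mid Z')$. ∎

Consider next a blackboard protocol. Let $\theta$ have an arbitrary law on a finite subset of $\mathbb R^L$. Parties $0,1,2,\dots$, finite in number, hold observations $X_0,X_1,\dots$ that are independent given $\theta$. Party $l\ge1$ observes

$$
X_l=\Phi_l\theta+Z_l,\qquad \Phi_l^T\Phi_l=s_l\mathbf I,
$$

where $\Phi_l$ is fixed and $Z_l$ is standard Gaussian and independent of $\theta$. The observation $X_0$ is arbitrary and may equal $\theta$.

The parties write bits in a fixed order, with party $l$ writing $b_l$ bits in total. Each bit is a function of the writer's observation and of all earlier bits. Let $\Pi$ be the transcript.

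**Lemma 2.** Let $s>0$ and $Y=\sqrt s\,\theta+Z'$, where $Z'$ is standard Gaussian and independent of everything else. Then

$$
I(\theta;\Pi\mid Y)\le\Big(b_0+\frac2s\sum_{l\ge1}s_lb_l\Big)\ln2. \tag{5}
$$

*Proof.* We use the standard factorization of transcripts, as in [10]. Let $\mathcal E_l(\pi)$ be the set of observations of party $l$ that are consistent with its bits in the transcript $\pi$. Then

$$
\Pr(\Pi=\pi\mid\theta)=\prod_lf_l(\pi,\theta),\qquad f_l(\pi,\theta)=\Pr(X_l\in\mathcal E_l(\pi)\mid\theta).
$$

Given $\theta$ and any prefix of $\Pi$, the observations remain independent. Hence $f_l(\Pi,\theta)$ is the product, over the bits of party $l$, of their conditional probabilities given $\theta$ and the earlier bits. Each bit has conditional entropy at most $\ln 2$, so

$$
E\ln\frac1{f_l(\Pi,\theta)}\le b_l\ln2. \tag{6}
$$

We now simulate the protocol from $Y$ alone. Call party $l\ge1$ *weak* if $\rho_l^2=s_l/s\le1/2$. Give each weak party the input

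$$
\widetilde X_l=\frac{\Phi_lY}{\sqrt s}+\Big(\mathbf I-\frac{\Phi_l\Phi_l^T}{s}\Big)^{1/2}W_l,
$$

with independent standard Gaussian vectors $W_l$. Let all other parties write fair coins. Given $Y$, the simulated transcript has law $\prod_l\tilde f_l(\pi,Y)$. Here $\tilde f_l=\Pr(\widetilde X_l\in\mathcal E_l(\pi)\mid Y)$ for a weak party, and $\tilde f_l=2^{-b_l}$ otherwise.

Since $\Pi$ and $Y$ are independent given $\theta$, nonnegativity of relative entropy gives

$$
I(\theta;\Pi\mid Y)\le\sum_lE\ln\frac{f_l(\Pi,\theta)}{\tilde f_l(\Pi,Y)}. \tag{7}
$$

Party $0$ contributes at most $b_0\ln2$. A party $l\ge1$ that is not weak contributes at most $b_l\ln2\le2\rho_l^2b_l\ln2$.

For a weak party, $\widetilde Z_l=\widetilde X_l-\Phi_l\theta$ is standard Gaussian. The pair $(\widetilde Z_l,Z')$ has the joint law in Lemma 1, with $\Lambda=\Phi_l^T/\sqrt s$. Moreover, $Z'$ is independent of $(\theta,\Pi)$. We may therefore fix $(\theta,\Pi)$ and apply Lemma 1 to the set $\mathcal E_l(\Pi)-\Phi_l\theta$. Together with (6), this gives

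$$
E\ln\frac{f_l}{\tilde f_l}\le\frac{\rho_l^2}{1-\rho_l^2}\,E\ln\frac1{f_l}\le2\rho_l^2b_l\ln2.
$$

Summing in (7) proves (5). ∎

Thus the bits of a fully informed party do not raise the bound on the value of the other parties' bits, however the two are interleaved.

### B. Lower bound for every strategy

Put $\alpha^2=32L/m\le1$, and let $\theta$ be uniform on $\{\pm\alpha/\sqrt L\}^L$. Given deterministic amplitudes $x_l(i)\in[0,1]$, generate the data as

$$
d_l(i)=\sigma y_l(i),\qquad \mathbf u_l(i)=x_l(i)\,y_l(i)\,\theta+\mathbf z_l(i), \tag{8}
$$

where all $y_l(i)$ and $\mathbf z_l(i)$ are independent and standard Gaussian.

For fixed $\theta$, the pair in (8) is jointly Gaussian. Writing $x=x_l(i)$, it satisfies (2) with

$$
\mathbf R_l(i)=\mathbf I+x^2\theta\theta^T,\qquad
\mathbf w_l^\star(i)=\frac{\sigma x\,\theta}{1+x^2\alpha^2},\qquad
E[v_l^2(i)]=\frac{\sigma^2}{1+x^2\alpha^2}. \tag{9}
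$$

These statistics are admissible, and $\|\mathbf w_l^\star(i)\|\le\sigma\alpha=\sqrt{32\varepsilon}\le1$.

**Proposition 1.** Let $A,\mathcal C\subseteq V$ and $k\in A\cap\mathcal C$. Put $a=|A\cap\mathcal C|$ and $c=|\partial A|$. Suppose that $x_l(i)=0$ whenever $l\notin\mathcal C$ or $i\le n_0$, and that $x_k(n_0+n)=1$. If $n<t(a,c)/100$, then every strategy has

$$
E\|\mathbf w_k(n_0+n)-\mathbf w_k^\star(n_0+n)\|^2>\varepsilon,
$$

where the expectation includes $\theta$.

*Proof.* Write $\hat{\mathbf w}=\mathbf w_k(n_0+n)$, and suppose its MSD is at most $\varepsilon$. By (9), the entries of the true vector have the signs of $\theta$ and squared magnitude at least $8\varepsilon/L$. So the average probability of a sign error is at most $1/8$. The entries of $\theta$ are independent, and Fano's inequality gives

$$
I(\theta;\hat{\mathbf w})\ge L\big(\ln2-H_2(1/8)\big)>0.3L, \tag{10}
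$$

where $H_2$ is the binary entropy.

Let $\Omega$ consist of the seed, all $y_l(i)$, and all data up to time $n_0$. It is independent of $\theta$. Let $X_l$ be the remaining $n$ regressors of node $l$. Given $\Omega$, these have the form used in Lemma 2, with

$$
s_l=\sum_{i=n_0+1}^{n_0+n}x_l^2(i)y_l^2(i).
$$

We have $Es_l\le n$, and $s_l=0$ for $l\notin\mathcal C$. The Gaussian channel bound gives

$$
I(\theta;X_l\mid\Omega)\le\tfrac12\alpha^2Es_l\le16nL/m. \tag{11}
$$

*Case 1: $m/a\ge\sqrt{mL/(Ba)}$.* The estimate is a function of $\Omega$, the data in $A$, and the $nBc$ bits broadcast by $\partial A$ after time $n_0$. The data of different nodes are independent given $(\theta,\Omega)$. Since $n<m/(100a)$ and $nBc<L/100$,

$$
I(\theta;\hat{\mathbf w})\le16anL/m+nBc<0.17L.
$$

*Case 2: $m/a<\sqrt{mL/(Ba)}$.* Let $\Pi$ consist of the bits broadcast by $A\cup\partial A$ during the last $n$ iterations. Then $\hat{\mathbf w}$ is a function of $(\Omega,X_k,\Pi)$.

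Merge all nodes outside $A$ into party $0$. This party can simulate those nodes from their data and $\Pi$, and it writes $b_0=nBc$ bits. Each node of $A$ is a party writing $nB$ bits.

Apply Lemma 2 conditionally on $(\Omega,X_k)$, with $s=m/160$. This is legitimate because the lemma allows any law for $\theta$. Under the conditioning, node $k$ is a party with no observation. The Gaussian channel bound also gives $I(\theta;Y)\le s\alpha^2/2=0.1L$. With (11), we obtain

$$
\begin{aligned}
I(\theta;\hat{\mathbf w})&\le I(\theta;X_k,Y\mid\Omega)+I(\theta;\Pi\mid\Omega,X_k,Y)\\
&\le\frac{16nL}{m}+0.1L+nBc+\frac{222\,aBn^2}{m}\\
&<(0.16+0.1+0.01+0.0222)L<0.3L.
\end{aligned}
$$

The last line uses $n<m/100$, $nBc<L/100$ and $n^2<10^{-4}mL/(Ba)$.

Both cases contradict (10). ∎

### C. Construction of the backbones

A connected dominating set must meet every vertex cut, so a single bottleneck prevents a large packing of such sets. Backbones need only small sets to have large boundaries. The next proof adapts the short connector paths of [14] and the greedy spider argument of Klein and Ravi [19].

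**Lemma 3.** Let $D>0$, and let $2\le h\le h'$ be integers. Suppose that every nonempty $A\subseteq V$ with $|A|<h'$ has $|\partial A|\ge D$. For any node costs $\omega\ge0$ with $\omega(V)=1$, there is an $h$-backbone $S$ with

$$
\omega(S)\le\frac h{h'}+\frac{5(1+\ln N)}D.
$$

*Proof.* The minimum degree $d$ is at least $D$. Sample each node with probability $\ln(d+1)/(d+1)$, and add every node whose closed neighborhood contains no sampled node. Each node is included with probability at most $(1+\ln(d+1))/(d+1)$. Hence there is a dominating set $S$ of cost at most $(1+\ln N)/D$.

We now enlarge $S$. Since $S$ dominates, this never creates a new component. Call a component $K$ of $S$ *small* if $|K|<h$. Let $K^+$ be the set of its *private neighbors*, that is, the nodes outside $S$ whose neighbors in $S$ all lie in $K$. These sets are disjoint for different $K$. While a small component exists, we make one of two moves.

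*Move 1: some small $K$ has $|K|+|K^+|\ge h'$.* Add the $h-|K|$ cheapest nodes of $K^+$. The cost is at most

$$
\frac{h-|K|}{h'-|K|}\,\omega(K^+)\le\frac h{h'}\,\omega(K^+).
$$

From now on, every node of this $K^+$ belongs to or is adjacent to a component that is not small. It is therefore never charged again in Move 1. All such moves together cost at most $h/h'$.

*Move 2: every small $K$ has $|K|+|K^+|<h'$.* Fix a small $K$ and put $A=K\cup K^+$. Every node of $\partial A$ lies outside $S$ and is adjacent to a component other than $K$. Split $\partial A$ into the set $A_1$ of nodes adjacent to $K$ and the remainder $A_2$.

Take a maximum matching between $K^+$ and $A_2$. By König's theorem, the edges between these sets have a vertex cover $W$ of the same size. The set $A\setminus W$ contains $K$, has fewer than $h'$ nodes, and has its boundary inside $A_1\cup W$. Thus $|A_1|+|W|\ge D$.

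So $K$ has at least $D$ disjoint *connectors*: the nodes of $A_1$ and the edges of the matching. Adding a connector to $S$ joins $K$ to another component. Call its node in $\partial A$ its *center*.

Suppose there are $j$ small components, and choose connectors for each. For a node $x$, let $j_x$ be the number of connectors centered at $x$, and let $\Sigma_x$ be their union. These connectors belong to distinct small components. We have

$$
\sum_xj_x\ge jD,\qquad\sum_x\omega(\Sigma_x)\le2,
$$

because each node is the center of at most one $\Sigma_x$ and the private endpoint of at most one connector. Hence some $x$ with $j_x\ge1$ has $\omega(\Sigma_x)\le2j_x/(jD)$.

Add this $\Sigma_x$ to $S$. The number of small components falls to some $j'$ with $j-j'\ge\max\{1,j_x-1\}\ge j_x/2$. The cost is at most

$$
\frac{4(j-j')}{jD}\le\frac4D\sum_{i=j'+1}^j\frac1i.
$$

Both moves decrease the number of small components. So the process ends, and all moves of the second kind cost at most $4(1+\ln N)/D$. Adding the three costs proves the lemma. ∎

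**Lemma 4.** Let $N\ge2$, $\tau=\tau(G)$ and $h=\lceil m/\tau\rceil$. There are $J\ge L/(8B\tau)$ $h$-backbones, not necessarily distinct, such that every node belongs to at most $\lambda=\lceil\log_2(6N^2)\rceil$ of them.

*Proof.* Since $N\ge2$, (1) and (3) give $\tau<m$, so $h\ge2$. Put

$$
D=\frac L{B\tau},\qquad h'=\Big\lceil\frac m\tau\max\{1,D\}\Big\rceil\ge h.
$$

If $0<|A|<h'$, then $\max\{m/|A|,\sqrt{mL/(B|A|)}\}>\tau$. By (1), this forces $|\partial A|\ge D$. Also $h/h'\le2/D$.

By Lemma 3, every cost vector of total $1$ admits a backbone of cost at most $\beta=\min\{1,(7+5\ln N)/D\}$. The minimax theorem then gives a random backbone that contains each node with probability at most $\beta$.

Draw $J=\lceil\ln(2N)/\beta\rceil\ge D/8$ independent copies. The number $X$ of copies containing a given node satisfies $E\,2^X\le e^{J\beta}\le2eN$. Thus $\Pr(X\ge\lambda)<1/N$, and a union bound completes the proof. ∎

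For $N=1$, Algorithm 1 runs without communication, with $K_r(k)=\{k\}$.

### D. Mean-square error behavior of Algorithm 1

The following statement allows the true vectors to vary over nodes and time.

**Proposition 2.** Suppose that, during the run, all true vectors lie in the unit ball and within distance $\Delta$ of a fixed $\mathbf w^\circ$ with $\|\mathbf w^\circ\|\le1$. After at most $C_\kappa\ell^3(\tau(G)+N)$ iterations, Algorithm 1 has

$$
E\|\mathbf w_k-\mathbf w^\circ\|^2\le\varepsilon/4\qquad\text{for all }k.
$$

*Proof.* Let $\xi=\max_l(E\|\mathbf w_l-\mathbf w^\circ\|^2)^{1/2}$ at the start of a stage. Let $\bar{\boldsymbol\psi}_l$ be the conditional mean of $\boldsymbol\psi_l$ given the past.

*Adaptation.* We have

$$
\bar{\boldsymbol\psi}_l-\mathbf w^\circ=\frac1P\sum_i\Big[\Big(\mathbf I-\frac{\mathbf R_l(i)}\kappa\Big)(\mathbf w_l-\mathbf w^\circ)+\frac{\mathbf R_l(i)}\kappa\big(\mathbf w_l^\star(i)-\mathbf w^\circ\big)\Big].
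$$

Its norm is at most $(1-1/\kappa)\|\mathbf w_l-\mathbf w^\circ\|+\Delta$.

Given the past, the error $e=d-\mathbf u^T\mathbf w_l$ of one sample is centered Gaussian. Cauchy–Schwarz gives $E[\|\mathbf u\|^2e^2]\le3\,\mathrm{Tr}(\mathbf R)\,E[e^2]$. Since the $P$ samples are independent,

$$
E\|\boldsymbol\psi_l-\bar{\boldsymbol\psi}_l\|^2\le\frac{3L}P(\xi+\Delta+\sigma)^2.
$$

These fluctuations are conditionally independent across nodes. By (3) and (4), $3L/(Ph)\le\Delta^2/\sigma^2$ and $\Delta/\sigma\le1/(40\kappa)$. Hence, for every fixed set $K$ of at least $h$ nodes,

$$
\Big(E\Big\|\frac1{|K|}\sum_{l\in K}\boldsymbol\psi_l-\mathbf w^\circ\Big\|^2\Big)^{1/2}
\le\Big(1-\frac1\kappa\Big)\xi+\Delta+\frac\Delta\sigma(\xi+\Delta+\sigma)
\le\Big(1-\frac1{2\kappa}\Big)\xi+3\Delta. \tag{12}
$$

*Quantization.* In this paragraph, $C$ denotes absolute constants. The estimates and the true vectors lie in the unit ball. Thus $\|\bar{\boldsymbol\psi}_l\|\le3$, and Gaussian moment bounds give $E\|\mathbf ue/\kappa\|^4\le CL^2(1+\sigma^2)^2$.

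For independent centered vectors $\zeta_1,\dots,\zeta_P$, expanding the fourth power gives $E\|\sum_i\zeta_i\|^4\le3P^2\max_iE\|\zeta_i\|^4$. Also $L(1+\sigma^2)/P\le N$ by (3) and (4). Therefore $E\|\boldsymbol\psi_l\|^4\le CN^2$.

For a fixed vector $\mathbf x$, the Haar matrix satisfies

$$
E(\mathbf O\mathbf x)_r^2=\frac{\|\mathbf x\|^2}L,\qquad E(\mathbf O\mathbf x)_r^4\le\frac{3\|\mathbf x\|^4}{L^2}. \tag{13}
$$

So $z=\sqrt L(\mathbf O\boldsymbol\psi_l)_r/\Delta$ has $Ez^4\le CN^2/\Delta^4$. The squared clipping error is at most $z^4/\Gamma^2$. Choose $\Gamma=\lceil CN/\Delta^2\rceil$ with $C$ large enough that this error has mean at most $1$. Clipping and rounding together then have root-mean-square error at most $2$. Every partial sum of the $z_{l,r}$ fits in $b\le C_\kappa\ell$ bits.

*Combination.* The sets $K_r(k)$ are deterministic, and $\mathbf O$ is independent of all $\boldsymbol\psi_l$. By (12), (13) and Minkowski's inequality, for every $k$ and $r$,

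$$
\big(E[\phi_{k,r}-(\mathbf O\mathbf w^\circ)_r]^2\big)^{1/2}\le\frac{(1-1/(2\kappa))\xi+5\Delta}{\sqrt L}.
$$

Square and sum over $r$. The projection cannot increase the distance to $\mathbf w^\circ$, so the next value of $\xi$ is at most $(1-1/(2\kappa))\xi+5\Delta$.

Initially $\xi\le1$, and $10\kappa\Delta=\sqrt\varepsilon/4$. After $\lceil2\kappa\ln(4/\sqrt\varepsilon)\rceil$ stages, we have $\xi\le\sqrt\varepsilon/2$.

*Duration of a stage.* Step 1 takes $P\le C_\kappa\tau(G)$ iterations. For Step 3, fix a rooted spanning tree in every component of every backbone. Divide the entries assigned to each backbone into packets of $p=\lceil B/b\rceil$ entries. Each backbone has at most $F\le L/(Jp)+1$ packets.

Time is divided into frames. A nonroot node at depth $x$ broadcasts its subtree sum for packet $f$ in frame $f+N-x$. Every node of the tree at depth $x\ge0$ broadcasts the component total for that packet in frame $f+N+x$. Each message is computable from earlier frames. Nodes outside the backbone hear the total from their chosen neighbor. The process ends within $F+2N$ frames.

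A node sends at most $2\lambda$ packets per frame. So a frame needs at most $2\lambda\lceil pb/B\rceil\le4\lambda pb/B$ iterations. Using $pb/B\le2b$ and Lemma 4, Step 3 takes at most

$$
\frac{4\lambda bL}{JB}+8\lambda b(2N+1)\le32\lambda b\,\big(\tau(G)+N\big)
$$

iterations. Each of $\lambda$, $b$ and the number of stages is at most $C_\kappa\ell$. ∎

### E. Optimal learning time and steady-state performance

**Theorem 1.** Assume (3), and let $\tau$ be defined by (1).

(i) If $\delta\le\sqrt\varepsilon/(40\kappa)$, and in particular for a single-task network,

$$
\frac{\tau(G)}{100}\le T(\varepsilon)\le C_\kappa\ell^3\big(\tau(G)+N\big).
$$

(ii) If $\delta\ge\sqrt{32\varepsilon}$, then

$$
\max_q\frac{\tau(G_q)}{100(1+g_q)}\le T(\varepsilon)\le C_\kappa\ell^3\Big(\max_q\tau(G_q)+N\Big).
$$

If $G_q$ is complete, the factor $1+g_q$ can be replaced by $2$. If $m\ge N^2$, and in particular if $L\ge N^2/32$, the additive terms $N$ can be dropped.

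*Proof.* (i) For the lower bound, apply Proposition 1 with $\mathcal C=V$, $n_0=0$, all later amplitudes equal to $1$, and a set $A$ attaining (1). For the upper bound, apply Proposition 2 with $\mathbf w^\circ$ equal to the vector of any cluster. The root MSD is at most $\sqrt\varepsilon/2+\Delta\le\sqrt\varepsilon$.

(ii) For the upper bound, run Algorithm 1 separately on each $G_q$.

For the lower bound, take $n_0=0$ and $\mathcal C=\mathcal C_q$, with amplitude $1$ on $\mathcal C_q$ and $0$ elsewhere. By (9), the task vectors differ by at most $\sqrt{32\varepsilon}\le\delta$. Let $A_0\subseteq\mathcal C_q$ attain $\tau(G_q)$, and let $c_0$ be the size of its boundary in $G_q$. Apply Proposition 1 to $A=A_0\cup(V\setminus\mathcal C_q)$.

If $A_0=\mathcal C_q$, then $\partial A$ is empty. Otherwise $c_0\ge1$ and $|\partial A|\le c_0+g_q\le(1+g_q)c_0$. In both cases $t(|A_0|,|\partial A|)\ge\tau(G_q)/(1+g_q)$.

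Now let $G_q$ be complete with $N_q$ nodes. A set with at least $N_q/2$ nodes contributes at most $2t(N_q,0)$ to (1). A smaller set has boundary larger than $N_q/2$, and contributes at most $2L/(BN_q)\le m/N_q$. Thus

$$
t(N_q,0)\le\tau(G_q)\le2\,t(N_q,0), \tag{14}
$$

and it suffices to use $A=V$.

Finally, $m\ge N^2$ implies that $\tau(G)$ and every $\tau(G_q)$ are at least $m/N\ge N$. ∎

For steady-state performance, consider a single-task network whose vector moves in the unit ball, with $\|\mathbf w^\star(n+1)-\mathbf w^\star(n)\|\le\nu$. Let $\nu^\star(\varepsilon)$ be the supremum of the speeds $\nu$ for which some strategy keeps the MSD at most $\varepsilon$ at every node, for all admissible models, from some fixed time onward.

**Theorem 2.** Assume (3) and $\tau(G)\ge200$. Then

$$
\frac{c_\kappa\sqrt\varepsilon}{\ell^3(\tau(G)+N)}\le\nu^\star(\varepsilon)\le\frac{1200\sqrt\varepsilon}{\tau(G)}.
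$$

*Proof.* Let $T_0$ be the running time in Proposition 2. Restart Algorithm 1 every $T_0$ iterations, and output the last completed estimate. If $2T_0\nu\le\Delta$, the true vector stays within $\Delta$ of its value at the start of a run, both during that run and while its result is in use. The root MSD is then at most $\sqrt\varepsilon/2+\Delta\le\sqrt\varepsilon$.

Conversely, let $\nu>1200\sqrt\varepsilon/\tau(G)$ and $n=\lceil\sqrt{32\varepsilon}/\nu\rceil$. Then $n<\tau(G)/100$. For any $n_0$, use (8) with amplitude $0$ up to time $n_0$, and amplitude $\min\{i/n,1\}$ at time $n_0+i$. The vector in (9) is $\sqrt{32\varepsilon}$-Lipschitz in the amplitude, so it moves at speed at most $\nu$. Proposition 1, with $\mathcal C=V$ and a set $A$ attaining (1), shows that the MSD exceeds $\varepsilon$ at time $n_0+n$ for some node and some $\theta$. ∎

## IV. Results for Particular Networks

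We evaluate (1) for long filters, $m\ge N^2$. Put $B^\star=NL/m=N\varepsilon/\sigma^2$. The set $A=V$ contributes $t(N,0)$, and every other set contributes at most $L/B$. Hence every connected graph satisfies

$$
\frac mN\max\Big\{1,\sqrt{B^\star/B}\Big\}\le\tau(G)\le\frac mN\max\Big\{1,B^\star/B\Big\}. \tag{15}
$$

By (14), complete graphs attain the left side within a factor $2$. Taking $A$ to be a single node shows that graphs with $N\ge2$ and bounded degree attain the right side within a constant factor.

Solving $\nu\tau(G)\approx\sqrt\varepsilon$ gives the following orders. They hold up to logarithmic factors, in the range covered by Theorems 1 and 2.

| Network | Learning time | Steady-state MSD at drift speed $\nu$ |
|---|---|---|
| Complete | $\dfrac{\sigma^2L}{N\varepsilon}+\dfrac{\sigma L}{\sqrt{BN\varepsilon}}$ | $\Big(\dfrac{\nu\sigma^2L}N\Big)^{2/3}+\dfrac{\nu\sigma L}{\sqrt{BN}}$ |
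| Bounded degree | $\dfrac{\sigma^2L}{N\varepsilon}+\dfrac LB$ | $\Big(\dfrac{\nu\sigma^2L}N\Big)^{2/3}+\Big(\dfrac{\nu L}B\Big)^2$ |

The results have four further consequences.

- **The rate needed for centralized performance is universal.** By (15), $\tau(G)=m/N$ exactly when $B\ge N\varepsilon/\sigma^2$. This threshold depends on neither the filter length nor the topology. The topology determines the loss below it.

- **Clustered networks need the full formula.** Take a chain of $a\ge2$ cliques of $a$ nodes each, with one edge between consecutive cliques. Let $B=1$ and $m=32L$. An end clique gives $\tau\ge L/\sqrt a$. Any set either has at least $a/2$ nodes or has boundary at least $a/2$, so $\tau=\Theta(L/\sqrt a)$. The cut-set bound, which is (1) without the square root, gives only $O(L/a)$. So does the blackboard bound $t(N,0)$.

- **Pooling across clusters has a threshold at $\delta^2\asymp\varepsilon$.** Below it, the network learns as fast as a single-task network. Above it, exchanges between clusters improve the minimax time by at most logarithmic factors, provided each cluster is complete or has a bounded number of gateways.

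- **Ordinary partial diffusion can be far from optimal.** Consider the algorithm of [4] with projection order $1$, a common step size $0<\mu<2$, one task, white regressors and data-independent entry selection. Combination preserves a mean error common to all nodes. Adaptation multiplies it by a factor of at least $1-2/L$. For $L\ge4$, $\|\mathbf w^\star\|=1$ and zero initialization, reaching MSD $1/32$ therefore takes at least $L/2$ iterations, whatever $N$ and $M$ are. On the complete graph with $\sigma^2=1$, Algorithm 1 needs only $O(L\ln^3N/\sqrt N)$ iterations at one bit per node per iteration.

## V. Conclusions

We determined the optimal trade-off between communication, learning time and steady-state MSD on every connected single-task network, up to logarithmic factors and a delay of order $N$. The same formula governs multi-task networks, applied either to the whole graph or to each cluster according to the task similarity. A partial diffusion strategy attains it, so more general message coding cannot gain more than these factors.

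Several cases remain open. The lower bound uses temporally independent regressors of unknown covariance. It does not cover tapped delay lines or regressors known to be exactly white. For dissimilar tasks, the bounds differ by the gateway factor, because other clusters may act as relays. We have not determined the exact logarithmic factors.

## References

[1] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[2] J. Chen, C. Richard and A. H. Sayed, "Multitask diffusion adaptation over networks," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[3] R. Arablouei, S. Werner, Y.-F. Huang and K. Doğançay, "Distributed least mean-square estimation with partial diffusion," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[4] V. C. Gogineni and M. Chakraborty, "Distributed multi-task APA over adaptive networks based on partial diffusion," arXiv:1509.09157.

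[5] M. Carpentiero, V. Matta and A. H. Sayed, "Compressed regression over adaptive networks," arXiv:2304.03638.

[6] D. Gan, S. Chen and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229.

[7] O. Ayaso, D. Shah and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang, "Optimality guarantees for distributed statistical estimation," arXiv:1405.0782.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," arXiv:1506.07216.

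[11] A. Xu and M. Raginsky, "Information-theoretic lower bounds on Bayes risk in decentralized estimation," arXiv:1607.00550.

[12] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[13] J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," arXiv:2010.06562.

[14] K. Censor-Hillel, M. Ghaffari and F. Kuhn, "A new perspective on vertex connectivity," arXiv:1304.4553.

[15] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan, "Distributed mean estimation with limited communication," in *Proc. ICML*, 2017.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[17] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

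[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] P. Klein and R. Ravi, "A nearly best-possible approximation algorithm for node-weighted Steiner trees," *J. Algorithms*, vol. 19, 1995.
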